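# The Price of Hierarchy in Domain Adaptation with Hierarchical Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds based on hierarchical optimal transport split each domain into $k$ structures of equal weight and compare domains through the Hierarchical Wasserstein distance $\mathcal{HW}_p$. This distance is never smaller than the Wasserstein distance $\mathcal W_p$. We ask how much larger it has to be when each domain is clustered on its own by the best possible rule. The rule may be soft and randomized, and it is only required to recover classes that are single points. We call the optimal factor the price of hierarchy. It equals $1$ on the line. In every fixed dimension $d\ge2$, it is $\Theta(\log k)$ for $p=1$ and infinite for $p>1$. The last statement comes from a rigidity theorem: for $p>1$, the only Lipschitz ways of representing measures as measures of measures are the species sampling processes.

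## 1 Introduction

A domain adaptation bound controls the target risk by the source risk, a divergence between the domains, and the error of an ideal joint hypothesis (Ben-David et al., 2010). Redko et al. (2017) and Shen et al. (2018) took $\mathcal W_1$ as the divergence. To support their class-to-cluster algorithm (El Hamri et al., 2022a), El Hamri et al. (2022b) replaced it by $\mathcal{HW}_1$, which shows which structures are being aligned. Their analysis rests on the hierarchical monotonicity $\mathcal W_p\le\mathcal{HW}_p$. They note that this may loosen the bound, but do not quantify the loss.

There is no loss if the target structures are obtained by pushing the source structures along an optimal plan. Hierarchical adaptation, however, clusters the target without looking at the source. Consider the favorable case in which the source classes are exactly what the clustering rule finds in the source. Can the rule be chosen so that $\mathcal{HW}_p\le L\,\mathcal W_p$ for all pairs of domains, and how small can $L$ be?

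Cases of equality are known in Bayesian nonparametrics. Nguyen (2016) proved $\mathcal{HW}_p=\mathcal W_p$ for Dirichlet processes with a common concentration parameter. Catalano and Lavenant (2024) extended the identity, for $p=1$, to species sampling processes. These representations ignore the geometry of the data, so they do not cluster it. We know of no converse.

The stability of clustering has been studied in other senses. Kleinberg (2002) gave an axiomatic impossibility theorem, and Ben-David et al. (2006) showed that symmetries make exact minimizers unstable. Positive results concern dendrograms (Carlsson and Mémoli, 2010), deletion of a random point (Yoshida and Ito, 2022), updates of a previous solution (Chakraborty et al., 2025), and shifts that carry the labels along (Bayati et al., 2026). Closest to our question, Kovalev (2026) retracts sets of at most $n$ points onto sets of at most $k$ points with Lipschitz constant $O(n)$ in the Hausdorff metric. That result controls representatives. We need to control the whole distribution of each cluster, with no dependence on the sample size.

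**Contributions:** We answer the question as follows.

1. We prove a converse to the Bayesian identities. For $d\ge2$, species sampling is the only representation with $\mathcal{HW}_p=\mathcal W_p$. For $p>1$, it is also the only one that is Hölder continuous with an exponent above $1/p$, and this threshold is sharp.
2. For $p=1$ and $d\ge2$, we show that every rule loses a factor $\Omega(\log k)$, and we construct a rule that loses $O(\sqrt d\log(kd))$. The bounds match in every fixed dimension.
3. We deduce a hierarchical generalization bound whose divergence is, in expectation, within this factor of the Wasserstein one. No separation of the clusters is assumed.

**Outline** Section 2 recalls the tools. Section 3 proves the rigidity theorem. Section 4 defines and bounds the price of hierarchy, then returns to domain adaptation. Section 5 lists what remains open.

## 2 Preliminary Knowledge

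Throughout, $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior, and carries the Euclidean distance. We take $1\le p<\infty$ and $k\ge2$. We write $\wedge$ and $\vee$ for minimum and maximum. For $z\in\mathcal X^n$, set
$$\mu_z=\frac1n\sum_{i=1}^n\delta_{z_i},\qquad \varphi_z=\frac1n\sum_{i=1}^n\delta_{\delta_{z_i}}.$$

### 2.1 Hierarchical Optimal Transport

**Definition 1 (Hierarchical Wasserstein distance)** For $\mu,\nu\in\mathcal P(\mathcal X)$ and $\varphi,\varphi'\in\mathcal P(\mathcal P(\mathcal X))$,
$$\mathcal W_p^p(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\int|x-y|^p\,d\gamma,\qquad \mathcal{HW}_p^p(\varphi,\varphi')=\inf_{\Gamma\in\Pi(\varphi,\varphi')}\int\mathcal W_p^p(\rho,\rho')\,d\Gamma,$$
where $\Pi$ denotes the set of couplings. The mean of $\varphi$ is the measure $\int\rho\,d\varphi(\rho)$.

Both distances metrize weak convergence, and their $p$-th powers are jointly convex under mixtures (Villani, 2009). Since $x\mapsto\delta_x$ is an isometry, $\mathcal{HW}_p(\varphi_z,\varphi_{z'})=\mathcal W_p(\mu_z,\mu_{z'})$.

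**Lemma 2 (Hierarchical monotonicity; Nguyen, 2016; El Hamri et al., 2022b)** If $\varphi,\varphi'$ have means $\mu,\nu$, then $\mathcal W_p(\mu,\nu)\le\mathcal{HW}_p(\varphi,\varphi')$.

### 2.2 Species Sampling and Random Partitions

Let $\nabla=\{w_1\ge w_2\ge\dots\ge0:\sum_iw_i\le1\}$. This set is compact in the product topology.

**Definition 3 (Species sampling, Pitman, 1996)** Let $w$ be a random element of $\nabla$, and let $X_1,X_2,\dots$ be i.i.d. with law $\mu$ and independent of $w$. We denote by $\mathrm{SS}_w(\mu)$ the law of
$$\sum_iw_i\delta_{X_i}+\Big(1-\sum_iw_i\Big)\mu .$$

**Lemma 4 (Ball carving, Charikar et al., 1998)** For every $\Delta>0$ there is a random finite Borel partition of $\mathcal X$, with parts of diameter at most $\Delta$, that separates any $x,y$ with probability at most $C_0\sqrt d\,|x-y|/\Delta$. The constant $C_0$ is universal.

The partition is obtained by successively removing balls of radius $\Delta/2$ with independent uniform centers in the $\Delta/2$-neighborhood of $\mathcal X$. By compactness, this process stops almost surely.

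## 3 Rigidity of hierarchical monotonicity

A *hierarchical representation* is a map $\Phi:\mathcal P(\mathcal X)\to\mathcal P(\mathcal P(\mathcal X))$ such that $\Phi(\mu)$ has mean $\mu$. In this section we classify the representations that satisfy, for all $\mu,\nu$, one of the two conditions
$$\mathcal{HW}_p(\Phi(\mu),\Phi(\nu))=\mathcal W_p(\mu,\nu),\tag{I}$$
$$\mathcal{HW}_p(\Phi(\mu),\Phi(\nu))\le C\,\mathcal W_p(\mu,\nu)^\alpha\quad\text{for some fixed }C<\infty,\ \alpha>1/p.\tag{H}$$

Let $\Omega_n$ be the set of $n$-tuples of distinct interior points of $\mathcal X$. For $x\in\Omega_n$, a measure drawn from $\Phi(\mu_x)$ almost surely has the form $\sum_ib_i\delta_{x_i}$, and $\mathbb Eb_i=1/n$. Let $Q_x$ be the law of the vector $b$.

**Lemma 5 (Weights do not depend on positions)** Let $d\ge2$ and $n\geq 2$. Under (I) or (H), $Q_x$ does not depend on $x\in\Omega_n$.

**Proof** Let $x,y\in\Omega_n$. Suppose that the points of $x$ are at least $s$ apart and that $h=\max_i|x_i-y_i|\le s/3$. For $i\ne j$,
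$$|x_i-y_j|^p-|x_i-y_i|^p\ge(2s/3)^p-(s/3)^p\ge(s/3)^p .$$
A coupling of $\sum b_i\delta_{x_i}$ and $\sum b_i'\delta_{y_i}$ puts mass at least $\frac12\|b-b'\|_1$ on the pairs $i\neq j$. Its cost is therefore at least
$$\sum_ib_i|x_i-y_i|^p+(s/3)^p\,\tfrac12\|b-b'\|_1 .$$
Let $D$ be the $1$-Wasserstein distance between laws on the simplex, for the metric $\frac12\|\cdot\|_1$. Integrating against an optimal coupling of $\Phi(\mu_x)$ and $\Phi(\mu_y)$ gives
$$\mathcal{HW}_p^p(\Phi(\mu_x),\Phi(\mu_y))\ge\frac1n\sum_i|x_i-y_i|^p+(s/3)^pD(Q_x,Q_y).$$

The first term on the right is at least $\mathcal W_p^p(\mu_x,\mu_y)$. Thus (I) gives $Q_x=Q_y$, while (H) gives $D(Q_x,Q_y)\le(3C/s)^ph^{\alpha p}$.

Now take a closed segment in $\Omega_n$. A single $s>0$ works along all of it. Cut it into $N$ equal pieces, with $N$ large. The distance between the laws at its endpoints is then zero under (I) and $O(N^{1-\alpha p})$ under (H), so it vanishes in both cases. Finally, $\Omega_n$ is an open convex set with finitely many subspaces of codimension $d\ge2$ removed. It is therefore polygonally connected. ∎

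The limit argument in the next proof is the classical one of Kallenberg (1973) and Kingman (1978). Lemma 5 supplies the exchangeability that it needs.

**Theorem 6 (Rigidity)** Let $d\ge2$ and $p\ge1$. A hierarchical representation satisfies (I) if and only if $\Phi=\mathrm{SS}_w$ for some random $w\in\nabla$ whose law does not depend on $\mu$. For $p>1$, these properties are also equivalent to (H).

**Proof** Suppose that $\Phi=\mathrm{SS}_w$. Use the same $w$ for $\mu$ and $\nu$, and draw the pairs of atoms independently from an optimal plan. Convexity gives $\mathcal{HW}_p\le\mathcal W_p$, and Lemma 2 gives (I). For $p>1$, (I) implies (H) with $\alpha=1$.

Conversely, assume (I) or (H), and let $Q_n$ be the common law given by Lemma 5. Permuting $x$ does not change $\mu_x$, so $Q_n$ is exchangeable. Let $w^n\in\nabla$ be the decreasing rearrangement of $b\sim Q_n$, padded with zeros. For every $x\in\Omega_n$, $\Phi(\mu_x)$ is then the law of $\sum_iw_i^n\delta_{x_{\sigma(i)}}$, where $\sigma$ is a uniform permutation independent of $w^n$. Pass to a subsequence along which $w^n$ converges in law to some $w$.

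Fix $\mu$ and choose $x^n\in\Omega_n$ with $\mu_n:=\mu_{x^n}\to\mu$. Let $f\in C(\mathcal X)$. For $\rho_n\sim\Phi(\mu_n)$ and $\rho\sim\mathrm{SS}_w(\mu)$ we can write
$$\rho_n(f)=\mu_n(f)+\sum_iw_i^n\big(f(x^n_{\sigma(i)})-\mu_n(f)\big),\qquad \rho(f)=\mu(f)+\sum_iw_i\big(f(X_i)-\mu(f)\big).$$

For fixed $m$, the first $m$ terms of the first sum converge jointly in law to those of the second. In both sums, the centered factors are independent of the weights and have nonpositive covariances. The $i$-th weight is at most $1/i$. Hence the sum of the terms with $i>m$ has second moment at most $\|f\|_\infty^2/m$. It follows that $\rho_n(f)\to\rho(f)$ in law.

Since $\Phi$ is continuous, $\Phi(\mu_n)\to\Phi(\mu)$. So the integral of every $f\in C(\mathcal X)$ has the same law under $\Phi(\mu)$ and under $\mathrm{SS}_w(\mu)$. By the Cramér–Wold theorem, $\Phi(\mu)=\mathrm{SS}_w(\mu)$. ∎

## 4 Bounds on the price of hierarchy

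We now restrict to the hierarchies used for adaptation, which have $k$ structures of weight $1/k$.

**Definition 7 (Price of hierarchy)** A *$k$-clustering rule* assigns to each $\mu\in\mathcal P(\mathcal X)$ a random hierarchy $A(\mu)=\frac1k\sum_{i=1}^k\delta_{\rho_i}$ with $\frac1k\sum_i\rho_i=\mu$ almost surely. All the $A(\mu)$ are functions of one random seed. The rule is *faithful* if $A(\mu_z)=\varphi_z$ almost surely for every $z\in\mathcal X^k$. The *price of hierarchy* $L_p(k,\mathcal X)$ is the infimum of the $L$ for which some faithful rule satisfies
$$\Big(\mathbb E\,\mathcal{HW}_p^p(A(\mu),A(\nu))\Big)^{1/p}\le L\,\mathcal W_p(\mu,\nu)\qquad\text{for all }\mu,\nu.\tag{1}$$

By Lemma 2, $L_p\ge1$. Sharing the seed between two runs is also a convention for Lipschitz graph algorithms (Kumabe and Yoshida, 2023). Our lower bounds use only the law of each $A(\mu)$, so they hold however the two runs are coupled.

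**Remark 8** Faithfulness excludes the rule that returns $k$ copies of $\mu$. It is a weak requirement. Every algorithm with a finite approximation ratio for balanced $k$-median or $k$-means is faithful, because the optimal cost of $\mu_z$ is zero. Conversely, taking $\nu=\mu_z$ in (1) with $p=1$ shows that a faithful rule is an $L$-approximation, in expectation, of the balanced $k$-median cost
$$r(\mu)=\min_{z\in\mathcal X^k}\mathcal W_1(\mu,\mu_z).$$

### 4.1 The price on the line and for $p>1$

**Theorem 9** If $d=1$, then $L_p(k,\mathcal X)=1$. If $d\ge2$ and $p>1$, then $L_p(k,\mathcal X)=\infty$. More precisely, in the second case, any $k$-clustering rule for which the left side of (1) is at most $C\,\mathcal W_p(\mu,\nu)^\alpha$, with $\alpha>1/p$, almost surely returns $k$ copies of its input.

**Proof** For $d=1$, let $\rho_i$ be the image of the uniform law on $(\frac{i-1}k,\frac ik)$ under the quantile function $F_\mu^{-1}$. This rule is faithful. Matching structures with the same index gives
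$$\mathcal{HW}_p^p(A(\mu),A(\nu))\le\int_0^1|F_\mu^{-1}-F_\nu^{-1}|^p=\mathcal W_p^p(\mu,\nu).$$

For $d\ge2$, the representation $\Phi(\mu)=\mathbb EA(\mu)$ satisfies (H) by convexity. So $\Phi=\mathrm{SS}_w$ by Theorem 6. Every structure satisfies $\rho_i\le k\mu$, and hence has no atoms when $\mu$ has none. This forces $w=0$ almost surely. Thus $\Phi(\mu)=\delta_\mu$ for every $\mu$, and the rule is not faithful. ∎

### 4.2 A lower bound for $p=1$

We place the classes on a grid and remove a little mass from one of them. The structures must keep equal weights, so mass has to flow towards that class across all scales. A Hardy inequality shows that this flow must vary considerably with the choice of the class.

Grid isoperimetry also underlies the lower bounds of Alon et al. (1995) for spanning trees, and those of Naor and Schechtman (2007) and Gartland and Ostrovskii (2026) for embedding $\mathcal W_1$ into $L^1$. The argument below is in their spirit.

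**Lemma 10 (Discrete Hardy inequality)** Let $G=\{1,\dots,m\}^2$, $z\in\mathbb Z^2$ and $f:G\to[0,\infty)$. Then
$$\sum_{y\in G}\frac{f(y)}{1+|y-z|}\le2\sum_{y\sim y'}|f(y)-f(y')|+\frac4m\sum_{y\in G}f(y),$$
where $y\sim y'$ runs over the edges of the grid.

**Proof** By integrating over level sets, we may assume that $f$ is the indicator of a set $E$. The $j$-th closest lattice point to $z$ is at distance at least $(\sqrt j-1)/2$. The left side is therefore at most $\sum_{j\le|E|}2/\sqrt j\le4\sqrt{|E|}$.

Suppose that $E$ meets $a$ rows and $b$ columns, so that $|E|\le ab$. Each of these lines either lies in $E$ or contains an edge of the edge boundary $\partial E$. Hence $2\sqrt{|E|}\le a+b\le|\partial E|+2|E|/m$. ∎

**Theorem 11** For $d\ge2$,
$$L_1(k,\mathcal X)\ge\frac1{24}\log\frac{\lfloor\sqrt k\rfloor}4 .$$

**Proof** Let $m=\lfloor\sqrt k\rfloor$. We may assume $m>4$. The price is invariant under similarities, so we may also assume that $\mathcal X$ contains distinct points $z_1,\dots,z_k$ of a planar lattice $\mathbb Z^2$, including all of $G$.

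Let $A$ be faithful and satisfy (1) with $p=1$. Let $u$ be the uniform law on $G$, and set
$$\varepsilon=\frac1{16mL},\qquad \nu_y=\mu_z+\frac\varepsilon k(u-\delta_y)\quad(y\in G).$$
Then $\mathcal W_1(\nu_y,\mu_z)\le2m\varepsilon/k$, and $\mathcal W_1(\nu_y,\nu_{y'})\le\varepsilon/k$ for $y\sim y'$.

On $\mathcal P(\mathcal X)$, define
$$F_i(\rho)=\Big(\mathcal W_1(\rho,\delta_{z_i})\wedge\big(\tfrac12-\mathcal W_1(\rho,\delta_{z_i})\big)\Big)_+ .$$
These functions are $1$-Lipschitz, and at most one of them is nonzero at any $\rho$. If $F_i(\rho)>0$ and $F_j(\rho')>0$ with $i\ne j$, then
$$F_i(\rho)+F_j(\rho')\le1-\mathcal W_1(\rho,\delta_{z_i})-\mathcal W_1(\rho',\delta_{z_j})\le\mathcal W_1(\rho,\rho').$$
Thus every signed sum $\sum_i\pm F_i$ is $1$-Lipschitz. It also vanishes on the support of $\varphi_z$.

Put $f_i(y)=\frac k\varepsilon\,\mathbb E\int F_i\,dA(\nu_y)$. Testing (1) against the signed sums gives
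$$\sum_i|f_i(y)-f_i(y')|\le L\quad(y\sim y'),\qquad\sum_if_i(y)\le2mL.\tag{2}$$

Fix $y$. By faithfulness, $\mathbb E[k\,\mathcal{HW}_1(A(\nu_y),\varphi_z)]\le1/8$. Apply Markov's inequality and Birkhoff's theorem. With probability at least $1/2$, the structures of $A(\nu_y)$ can be numbered so that $\sum_i\mathcal W_1(\rho_i,\delta_{z_i})\le1/4$. On this event $F_i(\rho_i)=\int|x-z_i|\,d\rho_i(x)$. With $\psi(x)=\log(1+|x-y|)$,
$$\begin{aligned}\sum_i\frac{F_i(\rho_i)}{1+|z_i-y|}&\ge\sum_i\int\big(\psi(x)-\psi(z_i)\big)\,d\rho_i(x)\\&=\varepsilon\int\psi\,du\\&\ge-\varepsilon\log\int\frac{du(x)}{1+|x-y|}\ \ge\ \varepsilon\log\frac m4 .\end{aligned}$$
The first line uses $\log t\le t-1$. The second uses $\sum_i\rho_i=k\nu_y$ and $\psi(y)=0$. The third uses Jensen's inequality and Lemma 10 with $f=1$.

Take expectations and sum over $y$. Lemma 10 and (2) then give
$$\frac{m^2}2\log\frac m4\le\sum_i\sum_{y\in G}\frac{f_i(y)}{1+|y-z_i|}\le2\cdot2m^2L+\frac4m\cdot m^2\cdot2mL=12m^2L .\qquad∎$$

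### 4.3 An upper bound for $p=1$

We first cluster on a tree with a constant loss. We then pass to $\mathcal X$ through random trees, a standard approach to $\mathcal W_1$ (Charikar, 2002). A tree chosen without looking at the data would pay at infinitely many scales. We therefore adapt the tree to $\mu$, in such a way that it rarely changes when $\mu$ moves.

#### 4.3.1 A bound on a tree

A *tree* on $\mathcal X$ is a finite rooted tree whose nodes carry nonempty Borel sets. The root carries $\mathcal X$, and the children of a node partition it. Each node $v$ has a label $\Delta_v\ge\operatorname{diam}v$, and its children have label $\Delta_v/16$.

Set $c(x,y)=|x-y|$ if $x,y$ lie in the same leaf. Otherwise set $c(x,y)=\Delta_v$, where $v$ is the lowest node containing both. Let $\mathcal W_c\ge\mathcal W_1$ be the optimal transport cost for $c$.

For a probability measure $\rho$ on $v$ and an integer $n\ge1$, we define a random list $S_v(\rho,n)$ of $n$ probability measures on $v$ with sum $n\rho$. At a leaf, the list consists of $n$ copies of $\rho$. At a node with children $v_1,\dots,v_q$, let $m_l=n\rho(v_l)$ and $\rho_l=\rho(\cdot\mid v_l)$, and set $m_0=0$. We proceed in three steps.

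1. *Round.* Let $U_1,\dots,U_q$ be uniform on $[0,1)$. These variables are independent across children and nodes, and are shared by all inputs. Write a word with $\lfloor m_1+U_1\rfloor$ letters $1$, then $\lfloor m_2+U_2\rfloor$ letters $2$, and so on, followed by infinitely many letters $0$. For $0\le l\le q$, let $n_l$ count the letter $l$ among the first $n$ letters.
2. *Pool the surplus.* Put $b_l=m_l\wedge n_l$, $s_l=m_l-b_l$ and $s=\sum_ls_l=\sum_l(n_l-b_l)$. Let $\eta=\sum_ls_l\rho_l/s$, or $\eta=\rho$ if $s=0$.
3. *Recurse and fill.* For $n_l\ge1$, put $\theta_l=b_l/n_l$. For each such $l\ge1$, output $\theta_l\xi+(1-\theta_l)\eta$ for every $\xi$ in $S_{v_l}(\rho_l,n_l)$. Also output $n_0$ copies of $\eta$.

If $l\ge1$ and $n_l\ge1$, then $m_l>0$, so the recursion is well defined. The outputs sum to $\sum_lb_l\rho_l+s\eta=n\rho$.

For lists $S,S'$ of lengths $n,n'$, let $M(S,S')$ be the least total $\mathcal W_1$ cost of a matching between them with $n\wedge n'$ pairs.

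**Lemma 12 (Stability on a tree)** For every node $v$,
$$\mathbb E\,M\big(S_v(\rho,n),S_v(\rho',n')\big)\le100\Big((n\wedge n')\,\mathcal W_c(\rho,\rho')+\Delta_v|n-n'|\Big).$$

**Proof** The claim is immediate at a leaf. We argue by induction, using primes for the second input. Write $\Delta=\Delta_v$ and
$$a=\tfrac12\sum_{l=1}^q|\rho(v_l)-\rho'(v_l)|,\qquad e_l=|m_l-m_l'|+|n_l-n_l'|,\qquad e=\sum_{l=0}^qe_l .$$
Let $\pi_l=\rho(v_l)\vee\rho'(v_l)$. Let $T_l=\mathcal W_c(\rho_l,\rho_l')$, with $T_l=0$ if one of the two conditional measures is undefined.

*Rounding.* Inserting or deleting one letter changes the vector $(n_l)$ by at most $2$ in $\ell_1$ norm. Changing $n$ by one changes it by $1$. Moreover,
$$\mathbb E\big|\lfloor m_l+U_l\rfloor-\lfloor m'_l+U_l\rfloor\big|=|m_l-m_l'|,\qquad |n-n'|\le\|m-m'\|_1 .$$
Hence
$$\mathbb Ee\le4\|m-m'\|_1\le4\big(|n-n'|+2a(n\wedge n')\big).\tag{3}$$

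*Transport.* Let $\gamma$ couple $\rho$ and $\rho'$. Put $g_l=\gamma(v_l\times v_l)$ and $g=\sum_lg_l\le1-a$. The restriction of $\gamma/\pi_l$ to $v_l\times v_l$ has marginals dominated by $\rho_l$ and $\rho'_l$. Completing it to a coupling gives
$$\pi_lT_l\le\int_{v_l\times v_l}c\,d\gamma+(\pi_l-g_l)\frac\Delta{16}.$$
We have $\sum_l\pi_l=1+a$, and $c=\Delta$ between different children. So the sum of the right sides is $\int c\,d\gamma-(1-g)\Delta+(1+a-g)\Delta/16$. Using $1-g\ge a$ and minimizing over $\gamma$, we obtain
$$\sum_l\pi_lT_l\le\mathcal W_c(\rho,\rho')-\tfrac78a\Delta.\tag{4}$$

*Matching.* For each $l\ge1$ with $n_l,n_l'\ge1$, match the outputs according to an optimal matching of the two recursive lists. Call the cost of that recursive matching $M_l$. Also match $n_0\wedge n_0'$ copies of $\eta$ with copies of $\eta'$, which is the case $\theta_0=\theta_0'=0$ of the estimates below. At most $e$ further pairs are needed, and each costs at most $\Delta$.

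By convexity, a pair built from $\xi$ and $\xi'$ costs at most
$$(\theta_l\wedge\theta_l')\,\mathcal W_1(\xi,\xi')+\big((1-\theta_l)\wedge(1-\theta_l')\big)\mathcal W_1(\eta,\eta')+|\theta_l-\theta_l'|\,\Delta .$$
Over all pairs, the coefficients of $\mathcal W_1(\eta,\eta')$ add up to at most $s\wedge s'$. Since $\theta_l,\theta_l'\le1$,
$$(n_l\wedge n_l')\,|\theta_l-\theta_l'|\le|b_l-b_l'|+|n_l-n_l'|\le2e_l .$$
If $s,s'>0$, couple $\eta$ and $\eta'$ by pairing $\rho_l$ with $\rho_l'$ with weight $(s_l\wedge s_l')/(s\vee s')$, and coupling the rest arbitrarily. As $|s_l-s_l'|\le e_l$, this gives
$$(s\wedge s')\,\mathcal W_1(\eta,\eta')\le\sum_l(s_l\wedge s_l')T_l+e\Delta,$$
which is trivial if $s\wedge s'=0$. Altogether,
$$M\le\sum_l(\theta_l\wedge\theta_l')M_l+\sum_l(s_l\wedge s_l')T_l+4e\Delta .$$

*Induction.* We conclude that
$$\begin{aligned}\mathbb EM&\le100\,\mathbb E\sum_l\big((b_l\wedge b_l')+(s_l\wedge s_l')\big)T_l+\Big(4+\frac{100}{16}\Big)\Delta\,\mathbb Ee\\&\le100(n\wedge n')\sum_l\pi_lT_l+41\Delta\big(|n-n'|+2a(n\wedge n')\big)\\&\le100(n\wedge n')\,\mathcal W_c(\rho,\rho')+41\Delta|n-n'| .\end{aligned}$$
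The first line applies the induction hypothesis conditionally on $U_1,\dots,U_q$, together with $(\theta_l\wedge\theta_l')(n_l\wedge n_l')\le b_l\wedge b_l'$. The second uses (3) and
$$(b_l\wedge b_l')+(s_l\wedge s_l')\le m_l\wedge m_l'\le(n\wedge n')\pi_l.$$
The third uses (4) and $82\le100\cdot\frac78$. ∎

The list at the root with $n=k$ defines a $k$-clustering rule, which we call the *tree rule*. By Lemma 12, the expected $\mathcal{HW}_1$ distance between its outputs on $\mu$ and $\nu$ is at most $100\,\mathcal W_c(\mu,\nu)$.

#### 4.3.2 A bound on the input space

The next Lemma builds a tree that is fine near $k$ given points. Its coarse levels use the construction and analysis of Fakcharoenphol et al. (2004).

**Lemma 13 (Adapted tree)** Let $z\in\mathcal X^k$ and $0<t\le R$. There is a random tree such that every point within distance $R$ of some $z_i$ lies in a leaf of diameter at most $t$, and
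$$\mathbb E\,c(x,y)\le C_1\big(\log k+\sqrt d\log(2R/t)\big)|x-y|\qquad\text{for all }x,y\in\mathcal X,$$
where $C_1\ge1$ is universal.

**Proof** Let $\Delta_j=16^j$. Let $j_0$ be the largest integer with $\Delta_{j_0}\le t$, and choose $J>j_0$ with $\Delta_{J-1}\ge\operatorname{diam}\mathcal X$. Draw a uniform ordering of the $z_i$ and an independent $\beta$ uniform on $[\frac14,\frac12]$. For $j_0\le j<J$, define a partition $P_j$ of $\mathcal X$ as follows.

- If $\Delta_{j-1}<4R$, take the partition of Lemma 4 with diameter $\Delta_{j-1}$. Call these levels fine.
- Otherwise, group the points according to the first $z_i$ within distance $\beta\Delta_{j-1}$ of them. The points with no such $z_i$ form one further part, called uncovered.

The root has level $J$. The children of a non-leaf node of level $j+1$ are its nonempty intersections with the parts of $P_j$. A child is a leaf if $j=j_0$ or if its part is uncovered. Nodes of level $j$ receive the label $\Delta_j$. These labels are valid, because a non-leaf node of level $j+1$ has diameter at most $\Delta_j$. A point within distance $R$ of some $z_i$ is never uncovered, so its leaf has level $j_0$.

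We have
$$c(x,y)\le|x-y|+\sum_j\Delta_{j+1}\mathbf 1\{P_j\text{ separates }x,y\}.$$
There are $O(\log(2R/t))$ fine levels, and each contributes at most $256C_0\sqrt d\,|x-y|$ in expectation.

For the other levels, number the $z_i$ by increasing distance to $\{x,y\}$. Let $I_i$ be the interval with endpoints $|x-z_i|$ and $|y-z_i|$. Its length is at most $|x-y|$. Suppose that $P_j$ separates $x$ and $y$, and let $z_i$ be the first center in the random order whose ball meets $\{x,y\}$. Then $\beta\Delta_{j-1}\in I_i$, and $z_i$ precedes $z_1,\dots,z_{i-1}$. The second event has probability $1/i$ and is independent of $\beta$. The intervals $[\Delta_{j-1}/4,\Delta_{j-1}/2]$ are disjoint, so these levels contribute at most
$$\sum_{i=1}^k\frac1i\sum_j\Delta_{j+1}\,\frac{4\,\big|I_i\cap[\Delta_{j-1}/4,\Delta_{j-1}/2]\big|}{\Delta_{j-1}}\le1024(1+\log k)|x-y| .\qquad∎$$

It remains to choose $(t,z)$ from $\mu$. Lemma 13 depends only logarithmically on $R/t$, so a very rough choice of $z$ suffices, and a rough choice can be made stable. We use a truncated exponential mechanism (McSherry and Talwar, 2007) and correlated sampling (Kleinberg and Tardos, 2002).

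The cost $r$ of Remark 8 is $1$-Lipschitz for $\mathcal W_1$. Let $z^*(\mu)$ attain the minimum that defines it, and put $B=(10kd)^2$.

**Lemma 14 (Stable reference)** From one seed, we can assign to every $\mu$ with $r(\mu)>0$ a *reference* $(t,z)$, taken from a fixed countable subset of $(0,\infty)\times\mathcal X^k$, with two properties.

(a) We have $r(\mu)\le t\le4r(\mu)$, and each coordinate of $z^*(\mu)$ is within distance $k(B+1)t$ of a coordinate of $z$.

(b) The references of $\mu$ and $\nu$ differ with probability at most $4\,\mathcal W_1(\mu,\nu)/(r(\mu)\wedge r(\nu))$.

**Proof** Let $t=2^{\lceil\log_2r(\mu)+U\rceil}$, with $U$ uniform on $[0,1)$. For each possible value of $t$, fix a maximal $t$-separated set $\mathcal X_t\subset\mathcal X$ and independent standard exponential variables $(E_z)_{z\in\mathcal X_t^k}$, independent of $U$. Choose the $z$ that minimizes $E_z/g_\mu(z)$, where
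$$g_\mu(z)=\big(e^{-\mathcal W_1(\mu,\mu_z)/t}-e^{-B}\big)_+ .$$
Rounding $z^*(\mu)$ to $\mathcal X_t$ gives a $z$ with $\mathcal W_1(\mu,\mu_z)\le2t$. Hence $\sum_zg_\mu(z)\ge e^{-2}-e^{-B}\ge1/10$.

If $g_\mu(z)>0$, then $\mathcal W_1(\mu_z,\mu_{z^*(\mu)})\le(B+1)t$. All atoms of these two measures have mass at least $1/k$. So each coordinate of either tuple is within distance $k(B+1)t$ of a coordinate of the other. This proves (a).

It also shows, by a volume comparison, that the support of $g_\mu$ has size at most
$$\big(k\,(2k(B+1)+1)^d\big)^k\le(3kB)^{2kd}\le e^{12(kd)^2}\le e^B/20 .$$

For (b), write $\omega=\mathcal W_1(\mu,\nu)$ and $r=r(\mu)\wedge r(\nu)$. The two values of $t$ differ with probability at most $|\log_2r(\mu)-\log_2r(\nu)|\le2\omega/r$.

Condition on a value of $U$ for which they agree. On the union of the two supports,
$$|g_\mu-g_\nu|\le\frac\omega t\big((g_\mu\vee g_\nu)+e^{-B}\big).$$
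Put $\Sigma=\sum_z(g_\mu\vee g_\nu)(z)\ge1/10$. Then $\sum_z|g_\mu-g_\nu|(z)\le\frac\omega t(\Sigma+\frac1{10})\le2\omega\Sigma/t$. A point $z$ in both supports is chosen by both runs with probability
$$\Big(\sum_{z'}\frac{g_\mu(z')}{g_\mu(z)}\vee\frac{g_\nu(z')}{g_\nu(z)}\Big)^{-1}\ge\frac{(g_\mu\wedge g_\nu)(z)}\Sigma .$$
Summing over $z$, the two choices differ with probability at most $\sum_z|g_\mu-g_\nu|(z)/\Sigma\le2\omega/r$. ∎

We can now combine the three Lemmas.

**Theorem 15** There is a universal constant $C$ such that $L_1(k,\mathcal X)\le C\sqrt d\,\log(kd)$. In particular, $L_1(k,\mathcal X)=\Theta(\log k)$ in every fixed dimension $d\ge2$.

**Proof** For each possible reference $(t,z)$, draw the tree of Lemma 13 with $R=k(B+1)t$, and independently draw the seed of its tree rule. All these draws are independent of the seed $\mathcal F$ of Lemma 14. If $r(\mu)=0$, then $\mu=\mu_z$ for some $z\in\mathcal X^k$, and we set $A(\mu)=\varphi_z$. Otherwise, $A(\mu)$ is the output on $\mu$ of the tree rule attached to its reference. The rule $A$ is faithful.

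Let
$$K=100C_1\big(\log k+\sqrt d\log(2k(B+1))\big)=O(\sqrt d\log(kd)).$$
Integrate Lemma 13 against a plan that is optimal for $\mathcal W_1$, and apply Lemma 12. This shows that the rule attached to any fixed reference satisfies (1) with $p=1$ and $L=K$.

Run the rule attached to the reference of $\mu$ on the input $\mu_{z^*}$, where $z^*=z^*(\mu)$. All the $m_l$ are integers, so nothing is pooled. Each leaf then receives as many structures as it contains coordinates of $z^*$. By Lemmas 13 and 14(a), the leaves that contain a coordinate have diameter at most $t$. The output is therefore within $t$ of $\varphi_{z^*}$. Hence
$$\mathbb E\big[\mathcal{HW}_1(A(\mu),\varphi_{z^*(\mu)})\mid\mathcal F\big]\le Kr(\mu)+t\le5Kr(\mu).\tag{5}$$
The final bound in (5) also holds when $r(\mu)=0$.

Now let $\omega=\mathcal W_1(\mu,\nu)$ and $r=r(\mu)\wedge r(\nu)$. We have
$$r(\mu)+r(\nu)\le2r+\omega,\qquad \mathcal{HW}_1(\varphi_{z^*(\mu)},\varphi_{z^*(\nu)})\le r(\mu)+\omega+r(\nu).$$
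With (5), the triangle inequality gives
$$\mathbb E\big[\mathcal{HW}_1(A(\mu),A(\nu))\mid\mathcal F\big]\le12Kr+7K\omega .$$
This settles the case $r=0$. If $r>0$, then on the event that the references agree, the same conditional expectation is at most $K\omega$. By Lemma 14(b),
$$\mathbb E\,\mathcal{HW}_1(A(\mu),A(\nu))\le K\omega+\Big(1\wedge\frac{4\omega}r\Big)(12Kr+7K\omega)\le56K\omega .$$
The matching lower bound is Theorem 11, together with $L_1\ge1$. ∎

**Remark 16** The threshold $1/p$ in Theorems 6 and 9 is sharp. With $D=\operatorname{diam}\mathcal X$, we have $\mathcal W_p^p\le D^{p-1}\mathcal W_1$, and hence $\mathcal{HW}_p^p\le D^{p-1}\mathcal{HW}_1$. Since $\mathcal W_1\le\mathcal W_p$, the faithful rule of Theorem 15 satisfies
$$\big(\mathbb E\,\mathcal{HW}_p^p(A(\mu),A(\nu))\big)^{1/p}\le(56KD^{p-1})^{1/p}\,\mathcal W_p(\mu,\nu)^{1/p}.$$

### 4.4 A bound for unsupervised domain adaptation

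Let the source and target domains have marginals $\mu_{\mathcal S},\mu_{\mathcal T}$ and risks $\epsilon_{\mathcal S},\epsilon_{\mathcal T}$. Assume that the loss $\ell$ is a metric and that $x\mapsto\ell(h(x),h'(x))$ is $1$-Lipschitz for all hypotheses $h,h'$. Put $\lambda=\inf_h(\epsilon_{\mathcal S}(h)+\epsilon_{\mathcal T}(h))$.

**Corollary 17** Let $A$ be the rule of Theorem 15 and $L=C\sqrt d\log(kd)$. Given empirical measures $\hat\mu_{\mathcal S},\hat\mu_{\mathcal T}$, set
$$\hat\varphi_{\mathcal S}=A(\hat\mu_{\mathcal S}),\qquad\hat\varphi_{\mathcal T}=A(\hat\mu_{\mathcal T}),\qquad\zeta=\mathcal W_1(\mu_{\mathcal S},\hat\mu_{\mathcal S})+\mathcal W_1(\mu_{\mathcal T},\hat\mu_{\mathcal T}).$$
Then every hypothesis $h$ satisfies
$$\epsilon_{\mathcal T}(h)\le\epsilon_{\mathcal S}(h)+\mathcal{HW}_1(\hat\varphi_{\mathcal S},\hat\varphi_{\mathcal T})+\zeta+\lambda .$$
Moreover, with expectations over the seed,
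$$\mathbb E\,\mathcal{HW}_1(\hat\varphi_{\mathcal S},\hat\varphi_{\mathcal T})\le L\big(\mathcal W_1(\mu_{\mathcal S},\mu_{\mathcal T})+\zeta\big),\qquad\mathbb E\,\mathcal{HW}_1(\hat\varphi_{\mathcal T},A(\mu_{\mathcal T}))\le L\zeta .$$

**Proof** As in Redko et al. (2017) and Shen et al. (2018), the triangle inequality for $\ell$ and the Lipschitz assumption give $\epsilon_{\mathcal T}(h)\le\epsilon_{\mathcal S}(h)+\mathcal W_1(\mu_{\mathcal S},\mu_{\mathcal T})+\lambda$. The first claim then follows from the triangle inequality for $\mathcal W_1$ and Lemma 2. The other two follow from Theorem 15. ∎

For samples of size $n$ and $d\ge3$, the mean of $\zeta$ is $O(n^{-1/d})$ (Dudley, 1969). The empirical structures therefore converge at this rate for every distribution, even when the optimal clustering is not unique. The concentration step of El Hamri et al. (2022b) treats the structures as independent draws and needs $\mathcal P(\mathcal X)$ to have finite dimension, which fails here. Corollary 17 uses neither hypothesis.

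**Remark 18** Suppose instead that the source hierarchy $\varphi_{\mathcal S}$ comes from $k$ equiprobable labels. Let $\sigma=\min_{z\in\mathcal X^k}\mathcal{HW}_1(\varphi_{\mathcal S},\varphi_z)$ be the dispersion within classes. Passing through the optimal $\varphi_z=A(\mu_z)$ and using Lemma 2 gives
$$\mathbb E\,\mathcal{HW}_1(\varphi_{\mathcal S},A(\mu_{\mathcal T}))\le L\,\mathcal W_1(\mu_{\mathcal S},\mu_{\mathcal T})+(L+1)\sigma .$$

## 5 Conclusion

We have determined how far hierarchical monotonicity can be reversed when domains are clustered separately. Nothing is lost on the line. In any fixed higher dimension, the optimal loss for $\mathcal{HW}_1$ is of order $\log k$. For $p>1$ no finite factor exists, because Lipschitz continuity forces species sampling. The order $p=1$ is thus the only one at which hierarchical and ordinary divergences can be made uniformly comparable.

Three questions remain open.

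- The bounds do not match when $d$ grows. We do not know whether the price is $O(\log k)$ uniformly in the dimension.
- The lower bounds cover deterministic rules, but our upper bound uses a seed. We have not determined the deterministic price.
- Lemma 14 samples from a set of exponential size. We do not know whether the same guarantee can be reached in polynomial time.
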